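\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\Y}{\mathcal Y}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Rap}[1]{R_{\mathrm{ap},#1}}
\newcommand{\Cap}[1]{C_{\mathrm{ap},#1}}
\newcommand{\sap}{\sigma_{\mathrm{ap}}}
\DeclareMathOperator{\dist}{dist}

\title[A Short Proof Of The Koopman SCI Upper Bounds]{A Short Proof Of The SCI
Upper Bounds For Koopman Approximate Point Spectra In $L^p$, $1\le p<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\X$ be a compact metric space with a non-zero finite Borel measure, and let
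$F:\X\to\X$ be a continuous nonsingular map whose Koopman operator is bounded on
$L^p$. For $1<p<\infty$, Sorg proved upper bounds on the number of limits that
general algorithms need in order to recover the approximate point spectrum, and
two associated pseudospectra, from point values of $F$. We give a short,
self-contained proof of all twelve bounds, valid for $1\le p<\infty$. It tests a
fixed list of candidate eigenpairs one at a time and discards a candidate as soon
as one sampled residual is too large. The inner limit is then monotone, and a
single formula gives the towers both with and without a known modulus of
continuity. No minimization over trial spaces, threshold selection or uniform
convexity is used. Sorg's two lower witness theorems are also recovered, by one
argument.
\end{abstract}

\maketitle

\begin{center}\small
\textbf{Keywords:} Solvability Complexity Index $\cdot$ Koopman operators $\cdot$
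residuals $\cdot$ approximate point spectrum $\cdot$ Banach-space isometries
\end{center}

\tableofcontents

\section{Introduction}

Since the work of Koopman and von Neumann \cite{Koo31,KN32}, a dynamical system
$F$ has been studied through the spectrum of the linear operator
$\K_Fg=g\circ F$. Following Mezi\'c \cite{Mez05}, this spectrum has also become
something to be estimated from data. The residual method of Colbrook and Townsend
\cite{CT24} makes such estimates verifiable: a normalized observable $g$ with
$\|\K_Fg-zg\|<\varepsilon$ certifies that $z$ is an $\varepsilon$-approximate
eigenvalue.

The Solvability Complexity Index (SCI) \cite{Han11,BCHNS} counts the successive
limits that a computation requires. Colbrook, Mezi\'c and Stepanenko \cite{CMS}
classified Koopman spectral problems on $L^2$ in these terms. Sorg
\cite[Theorem~5.2]{Sor25} obtained upper bounds on $L^p$, $1<p<\infty$, for three
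spectral sets and four classes of continuous maps of a compact metric space. His
proof builds a linearly independent Lipschitz dictionary and minimizes residuals
over its finite spans. It shows that these minima and their quadrature versions
converge locally uniformly, stabilizes the quadrature limit by selecting a
threshold with finitely many mind changes, and then proves Hausdorff convergence
separately with and without a modulus of continuity. For measure-preserving maps
it also invokes a maximum principle for resolvents on complex uniformly convex
spaces. The sequel \cite[Proposition~3.6]{Sor26} transfers the same residual
construction to $L^1$, under hypotheses on the dictionary and the quadrature.

This paper answers the following question.
\begin{center}
\textbf{Q:} Can these bounds be obtained directly from individual residuals?
\end{center}
Theorem~\ref{thm:main} recovers the whole table of \cite{Sor25}, in the same model
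of general algorithms, for $1\le p<\infty$ and with exact or inexact point values.
Three observations replace the steps listed above.
\begin{enumerate}
\item The condition $\|\K_Fg-zg\|_p<\varepsilon$ is open in the pair $(g,z)$. It is
therefore enough to test a dense list of pairs, and each test concerns the norm of
one continuous function.
\item A convergent real sequence $(a_s)$ satisfies
\begin{equation}\label{eq:idea}
 \lim_{s\to\infty}a_s<\varepsilon
 \quad\Longleftrightarrow\quad
 \exists n\ \ \forall s\ge n:\ \ a_s\le\varepsilon-\tfrac1n .
\end{equation}
Each quantifier on the right becomes a monotone limit, so nothing has to be
stabilized.
\item For an isometry, either the lower norm is the distance to the unit circle, or
the resolvent set is connected. In the second case the scalar maximum modulus
principle suffices.
\end{enumerate}

These devices have earlier sources. Presenting a closed set by listing a dense
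sequence is standard in computable analysis; see \cite{BP03}, and \cite{BD05} for
spectra. The equivalence \eqref{eq:idea} is the classical reason why strict
sublevel sets of Baire class one functions are $F_\sigma$. That a resolvent norm
cannot be locally constant in the unbounded component of the resolvent set is due
to Globevnik \cite{Glo76} (see also \cite{Sha08}); we include the short argument.
Tagged quadrature and the outer limit over decreasing pseudospectra are used as in
\cite{CMS,Sor25}. Our contribution is the shorter proof obtained by combining
these devices. It relies only on textbook analysis.

\section{Preliminaries And Definitions}

\subsection{Towers Of General Algorithms}

We use the framework of \cite{CMS,Sor25}. Let $\mathcal M_H$ be the space of
non-empty compact subsets of $\C$ with the Hausdorff metric $d_H$, and let
$\overline B(z,r)$ denote a closed disk. A problem consists of an input class
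$\Omega$, a target $\Xi:\Omega\to\mathcal M_H$, and a set $\Lambda$ of
\emph{queries} $\lambda:\Omega\to\C$.

\begin{definition}[Algorithms, towers and error control]
A map $\Gamma:\Omega\to\mathcal M_H$ is a \emph{general algorithm} if each input $F$
has a finite non-empty set $\Lambda_\Gamma(F)\subseteq\Lambda$ with the following
property: every input that gives the same answers as $F$ to these queries has the
same query set and the same output. A \emph{tower of height $k$} is a family of
general algorithms with
\[
 \Xi(F)=\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_k,\dots,n_1}(F)
 \qquad(F\in\Omega),
\]
all limits existing in $\mathcal M_H$. Write $\Gamma_n(F)$ for the $n$-th term of
the outermost limit. The problem belongs to $\Sigma_k^G$, respectively $\Pi_k^G$,
if some tower of height $k$ satisfies, for all $n$ and $F$,
\[
 \Gamma_n(F)\subseteq\Xi(F)+\overline B(0,2^{-n}),
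 \quad\text{respectively}\quad
 \Xi(F)\subseteq\Gamma_n(F)+\overline B(0,2^{-n}).
\]
It belongs to $\Delta_0^G$ if $\Xi$ is itself a general algorithm.
\end{definition}

These conditions are equivalent to those of \cite[Definition~2.6]{Sor25}: take
$\Gamma_n(F)\cup\Xi(F)$ as the auxiliary set required there. Any function of a
fixed finite set of queries is a general algorithm, and upper bounds pass to
subclasses of $\Omega$.

With \emph{$\Delta_1$-information}, each query $\lambda$ is available only through
functions $\lambda^{(\ell)}$, $\ell\ge1$, satisfying
$|\lambda^{(\ell)}(F)-\lambda(F)|\le2^{-\ell}$. The tower must then work for every
choice of these functions.

\subsection{Hausdorff Limits}

\begin{lemma}[Convergence from inside and from outside]\label{lem:hausdorff}
Let $K,K_1,K_2,\ldots\in\mathcal M_H$. Then $K_n\to K$ in each of the following
cases.
\begin{enumerate}
\item[i)] $K_n\subseteq K$ for all $n$, and each point of some dense set
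$Z\subseteq K$ lies in $K_n$ for all large $n$.
\item[ii)] The sets $K_n$ decrease and their intersection is $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta>0$. In case i), $Z$ contains a finite $\delta$-net of $K$, and this net
eventually lies in $K_n$. In case ii), the compact sets
$\{z\in K_n:\dist(z,K)\ge\delta\}$ decrease to the empty set, so they are
eventually empty.
\end{proof}

\section{Koopman Framework On \texorpdfstring{$L^p(\X,\omega)$}{Lp}}

Fix a compact metric space $(\X,d)$, a Borel measure $\omega$ with
$0<\omega(\X)<\infty$, and $1\le p<\infty$. Fix also a modulus of continuity, that
is, a nondecreasing function $\alpha:[0,\infty)\to[0,\infty)$ with
$\alpha(t)\to0$ as $t\downarrow0$. For statements that do not mention $\alpha$,
any choice will do.

\subsection{Input Classes And Queries}

\begin{definition}[Input classes]
The class $\Omega_\X$ consists of the continuous maps $F:\X\to\X$ for which
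$F_\#\omega$ has a bounded density $\rho_F$ with respect to $\omega$. The subclass
$\Omega_\X^\alpha$ is defined by $d(Fx,Fy)\le\alpha(d(x,y))$ for all $x,y$, and the
subclass $\Omega_\X^m$ by $F_\#\omega=\omega$. Their intersection is
$\Omega_\X^{\alpha,m}$.
\end{definition}

Since $\|g\circ F\|_p^p=\int|g|^p\rho_F\,d\omega$, the operator $\K_F$ is bounded on
$L^p(\X,\omega)$ for $F\in\Omega_\X$, and is an isometry for $F\in\Omega_\X^m$. The
queries are
\[
 \lambda_{x,\varphi}(F)=\varphi(F(x)),\qquad x\in\X,\quad\varphi\in\mathcal A,
\]
where $\mathcal A\subseteq C(\X)$ is any non-empty countable family that separates
points. In \cite{Sor25} the family must also contain the chosen dictionary; we do
not need this.

\subsection{Approximate Point Spectral Sets}

\begin{definition}[Targets]
For a bounded operator $T$ on a non-zero complex Banach space, put
$\nu_T(z)=\inf_{\|u\|=1}\|Tu-zu\|$ and
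\[
 \Rap{\varepsilon}(T)=\overline{\{\nu_T<\varepsilon\}}\quad(\varepsilon>0),
 \qquad
 \Cap{\varepsilon}(T)=\{\nu_T\le\varepsilon\}\quad(\varepsilon\ge0).
\]
The approximate point spectrum is $\sap(T)=\Cap{0}(T)$.
\end{definition}

By the triangle inequality, $\nu_T$ is $1$-Lipschitz and $\nu_T(z)\ge|z|-\|T\|$.
Hence all these sets are compact, and
\begin{equation}\label{eq:sandwich}
 \Cap{\varepsilon}(T)\subseteq\Rap{\varepsilon+\delta}(T)
 \subseteq\Cap{\varepsilon+\delta}(T)\qquad(\varepsilon\ge0,\ \delta>0).
\end{equation}
For $T=\K_F$ they all contain $1$, because $\K_F$ fixes the constant functions.

\begin{proposition}[The two pseudospectra of an isometry]\label{prop:isometry}
If $V$ is a linear isometry of a non-zero complex Banach space $\Y$ into itself,
then $\Cap{\varepsilon}(V)=\Rap{\varepsilon}(V)$ for every $\varepsilon>0$.
\end{proposition}

\begin{proof}
Write $\nu=\nu_V$, and suppose that
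$z_0\in\Cap{\varepsilon}(V)\setminus\Rap{\varepsilon}(V)$. Then
$\nu\ge\varepsilon=\nu(z_0)$ near $z_0$. Since $\nu(z)\ge\bigl||z|-1\bigr|$, the set
$\sap(V)$ lies in the unit circle $\T$. If it equals $\T$, the Lipschitz bound gives
$\nu(z)=\bigl||z|-1\bigr|$, and this function has no positive local minimum.

So $\sap(V)$ is a proper closed subset of $\T$, and $U=\C\setminus\sap(V)$ is open
and connected. For $z\notin\sigma(V)$ we have $\|(V-z)^{-1}\|=1/\nu(z)$, whence
$\nu(z)\le\dist(z,\sigma(V))$ by the Neumann series. Thus $\nu$ vanishes on
$\partial\sigma(V)$. The unbounded connected set $U$ therefore misses
$\partial\sigma(V)$, and so it misses $\sigma(V)$.

By the Hahn--Banach theorem there is a functional $\Phi$ of norm one on
$\mathcal B(\Y)$ with $\Phi((V-z_0)^{-1})=1/\varepsilon$. The function
$f(z)=\Phi((V-z)^{-1})$ is holomorphic on $U$ and satisfies $|f|\le1/\nu$. Hence
$|f|$ has a local maximum at $z_0$, and $f\equiv1/\varepsilon$ on $U$. This is
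impossible, because $1/\nu(z)\to0$ as $z\to\infty$.
\end{proof}

\section{Residual Towers In \texorpdfstring{$L^p(\X,\omega)$}{Lp}}

\subsection{Test Pairs And Their Residuals}

Consider the polynomials, with coefficients in $\mathbb Q+i\mathbb Q$, in the
functions of $\mathcal A$ and their conjugates. They form a countable set that is
dense in $C(\X)$ by the Stone--Weierstrass theorem, and hence dense in
$L^p(\X,\omega)$. Discard those of $L^p$-norm zero and normalize the others. List as
$(g_j,z_j)$, $j\ge1$, all pairs consisting of one of the resulting functions and a
point of $\mathbb Q+i\mathbb Q$. This list is dense in $S\times\C$, where $S$ is the
unit sphere of $L^p(\X,\omega)$. Put
\[
 r_j(F)=\|g_j\circ F-z_jg_j\|_p .
\]

\begin{lemma}[Successful tests are dense]\label{lem:dense}
For $F\in\Omega_\X$ and $\varepsilon>0$, the set $\{z_j:r_j(F)<\varepsilon\}$ is a
dense subset of $\Rap{\varepsilon}(\K_F)$.
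\end{lemma}

\begin{proof}
The set $W=\{(g,z)\in S\times\C:\|\K_Fg-zg\|_p<\varepsilon\}$ is open in
$S\times\C$, so the listed pairs that lie in $W$ are dense in $W$. The projection
of $W$ to $\C$ is $\{\nu_{\K_F}<\varepsilon\}$.
\end{proof}

\begin{lemma}[Sampled residuals]\label{lem:sample}
There are real numbers $r_{j,s}(F)$, $j,s\ge1$, each computed from a finite set of
queries that does not depend on $F$, such that
\begin{enumerate}
\item[a)] $r_{j,s}(F)\to r_j(F)$ as $s\to\infty$, for every $j$ and every
$F\in\Omega_\X$;
\item[b)] $|r_{j,s}(F)-r_j(F)|<1/s$ whenever $j\le s$ and $F\in\Omega_\X^\alpha$.
\end{enumerate}
The same holds with $\Delta_1$-information.
\end{lemma}

\begin{proof}
Let $w_j(t)=\sup_{d(x,y)\le t}|g_j(x)-g_j(y)|$, which tends to $0$ with $t$. Choose
$\delta_s\in(0,1/s]$ so small that
\begin{equation}\label{eq:mesh}
 \omega(\X)^{1/p}\bigl(w_j(\alpha(\delta_s))+|z_j|\,w_j(\delta_s)\bigr)
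 \le\frac1{2s}\qquad(j\le s).
\end{equation}
Let $\pi_s(x)$ be the first point of a fixed finite $\delta_s$-net of $\X$ that lies
within $\delta_s$ of $x$. For $h=g_j\circ F-z_jg_j$, define
\[
 r_{j,s}(F)=\|h\circ\pi_s\|_p
 =\Bigl(\sum_{x\in\pi_s(\X)}\omega(\pi_s^{-1}\{x\})\,
 \bigl|g_j(F(x))-z_jg_j(x)\bigr|^p\Bigr)^{1/p}.
\]
By the choice of $g_j$, this is a fixed continuous function of finitely many
numbers $\lambda_{x,\varphi}(F)$. The triangle inequality gives
\[
 |r_{j,s}(F)-r_j(F)|\le\|h\circ\pi_s-h\|_p
 \le\omega(\X)^{1/p}\sup_{d(x,y)\le\delta_s}|h(x)-h(y)|.
\]
The right side tends to $0$ because $h$ is uniformly continuous. If
$F\in\Omega_\X^\alpha$ and $j\le s$, it is at most $1/(2s)$ by \eqref{eq:mesh}.

Finally, $|\lambda_{x,\varphi}(F)|\le\sup|\varphi|$ for all $F$. By uniform
continuity on bounded sets, there is a precision $\ell=\ell(j,s)$ such that using
the values $\lambda^{(\ell)}_{x,\varphi}(F)$ changes $r_{j,s}(F)$ by less than
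$1/(2s)$. This preserves a) and b).
\end{proof}

\subsection{One Formula For Both Towers}

For $\varepsilon>0$, $n\ge1$ and $m\ge0$, define
\begin{equation}\label{eq:tower}
 \boxed{\ \Gamma^\varepsilon_{n,m}(F)=\{1\}\cup
 \Bigl\{z_j:\ j\le n,\ \ \max_{n\le s\le n+m}r_{j,s}(F)\le\varepsilon-\tfrac1n\Bigr\}.\ }
\end{equation}
This non-empty finite set depends on a fixed finite set of queries, so
$\Gamma^\varepsilon_{n,m}$ is a general algorithm.

\begin{theorem}[Towers for the regularized target]\label{thm:tower}
For every $\varepsilon>0$,
\begin{align*}
 \lim_{n\to\infty}\lim_{m\to\infty}\Gamma^\varepsilon_{n,m}(F)
 &=\Rap{\varepsilon}(\K_F) &&(F\in\Omega_\X),\\
 \lim_{n\to\infty}\Gamma^\varepsilon_{n,0}(F)
 &=\Rap{\varepsilon}(\K_F) &&(F\in\Omega_\X^\alpha).
\end{align*}
In both cases every term of the limit in $n$ is contained in
$\Rap{\varepsilon}(\K_F)$.
\end{theorem}

\begin{proof}
Fix $F$ and omit it from the notation. Let $J_{n,m}\subseteq\{1,\dots,n\}$ be the set
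of indices accepted in \eqref{eq:tower}. These finite sets decrease in $m$, so they
are eventually equal to
\[
 J_{n,\infty}=\Bigl\{j\le n:\ \sup_{s\ge n}r_{j,s}\le\varepsilon-\tfrac1n\Bigr\}.
\]
In particular, the inner limit exists and equals
$\{1\}\cup\{z_j:j\in J_{n,\infty}\}$.

\emph{Accepted tests are successful.} If $j\in J_{n,\infty}$, then
$r_j\le\varepsilon-1/n<\varepsilon$ by Lemma~\ref{lem:sample}\,a). If
$F\in\Omega_\X^\alpha$ and $j\in J_{n,0}$, then $r_j<r_{j,n}+1/n\le\varepsilon$ by
Lemma~\ref{lem:sample}\,b). By Lemma~\ref{lem:dense}, this proves the asserted
inclusions.

\emph{Successful tests are eventually accepted.} If $r_j<\varepsilon$, then
\[
 \sup_{s\ge n}r_{j,s}+\tfrac1n\longrightarrow r_j<\varepsilon ,
\]
so $j\in J_{n,\infty}\subseteq J_{n,0}$ for all large $n$. Both limits now follow
from Lemma~\ref{lem:dense} and Lemma~\ref{lem:hausdorff}\,i).
\end{proof}

\section{SCI Upper Bounds And Lower Witnesses}

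\subsection{The Table Of Upper Bounds}

For $1<p<\infty$, the following is \cite[Theorem~5.2]{Sor25}.

\begin{theorem}[SCI upper bounds]\label{thm:main}
Let $\X$ be a compact metric space with a non-zero finite Borel measure $\omega$,
let $\alpha$ be a modulus of continuity, and let $1\le p<\infty$ and
$\varepsilon>0$. With exact queries, and also with $\Delta_1$-information, the
spectral problems for $\K_F$ on $L^p(\X,\omega)$ belong to the following classes:
\[
\begin{array}{c|cccc}
 \text{target}&\Omega_\X&\Omega_\X^\alpha&\Omega_\X^m&\Omega_\X^{\alpha,m}\\ \hline
 \Rap{\varepsilon}(\K_F)&\Sigma_2^G&\Sigma_1^G&\Sigma_2^G&\Sigma_1^G\\
 \Cap{\varepsilon}(\K_F)&\Pi_3^G&\Pi_2^G&\Sigma_2^G&\Sigma_1^G\\
 \sap(\K_F)&\Pi_3^G&\Pi_2^G&\Pi_3^G&\Pi_2^G
\end{array}
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:tower} gives the first row. By Proposition~\ref{prop:isometry}, it
also gives the last two entries of the second row.

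For the remaining entries let $t\in\{0,\varepsilon\}$. By \eqref{eq:sandwich}, the
sets $\Rap{t+1/k}(\K_F)$ decrease to $\Cap{t}(\K_F)$ as $k\to\infty$. By
Lemma~\ref{lem:hausdorff}\,ii) they converge to it in $\mathcal M_H$. Hence
$\Gamma^{t+1/k}_{n,m}$, with limits taken in the order $m,n,k$, is a $\Pi_3^G$ tower
for $\Cap{t}$ on $\Omega_\X$. Likewise $\Gamma^{t+1/k}_{n,0}$ is a $\Pi_2^G$ tower on
$\Omega_\X^\alpha$. Since $\Cap{0}=\sap$, restriction to the measure-preserving
subclasses completes the table.
\end{proof}

\subsection{A Common Argument For The Lower Witnesses}

This subsection is not needed for Theorem~\ref{thm:main}. We use the space and the
idea of \cite[Theorem~5.4]{Sor25}, which is to change the map on a component that
has not been queried. A half-turn on that component is enough.

Let $H$ be $\mathbb R/\mathbb Z$ or its subgroup $\{0,\frac12\}$, with the arc
distance $d_0\le1$. On $\X_H=\{*\}\cup(\mathbb N\times H)$ put
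$d(*,(j,x))=2^{-j}$ and
\[
 d((j,x),(k,y))=
 \begin{cases}
 2^{-j}d_0(x,y),&j=k,\\
 2^{-j}+2^{-k},&j\ne k.
 \end{cases}
\]
Give the component $\{j\}\times H$, $j\ge1$, its Haar measure of mass $2^{-j}$, and
give $*$ mass zero. The components are compact and shrink to $*$, so $\X_H$ is a
compact metric probability space. It is atomic when $H=\{0,\frac12\}$.

\begin{proposition}[No one-limit enclosure from outside]\label{prop:lower}
Let $\X=\X_H$, $\alpha(t)=t$, $1\le p<\infty$ and $\varepsilon>0$. Even with exact
queries, none of $\Rap{\varepsilon}$, $\Cap{\varepsilon}$ and $\sap$ belongs to
$\Pi_1^G$ on $\Omega_\X^{\alpha,m}$, or on any of the three classes containing it.
\end{proposition}

\begin{proof}
Let $\Xi$ be one of the targets. Put $t=0$ if $\Xi=\sap$, and $t=\varepsilon$
otherwise, so that $\Xi(\mathrm{id})=\overline B(1,t)$. Let $F_j$ add $\frac12$ on
the $j$-th component and fix all other points. It preserves the metric and the
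measure. The function equal to $e^{2\pi ix}$ on that component and to zero elsewhere
is an eigenfunction of $\K_{F_j}$ with eigenvalue $-1$. By the Lipschitz bound,
$\Xi(F_j)\supseteq\overline B(-1,t)$. Thus $\Xi(F_j)$ contains $-1-t$, which has
distance $2$ from $\Xi(\mathrm{id})$.

Suppose that $(\Gamma_n)$ is a $\Pi_1^G$ tower. Choose $n$ with
$d_H(\Gamma_n(\mathrm{id}),\Xi(\mathrm{id}))<1$, and then $j$ such that $\Gamma_n$
queries no point of the $j$-th component on input $\mathrm{id}$. Then
$\Gamma_n(F_j)=\Gamma_n(\mathrm{id})$. Every point of $\Xi(F_j)$ is therefore within
$1+2^{-n}<2$ of $\Xi(\mathrm{id})$, a contradiction.
\end{proof}

Since $\Delta_0^G\subseteq\Pi_1^G$, the case $H=\mathbb R/\mathbb Z$ gives the lower
bound of \cite[Theorem~5.4]{Sor25}. The case $H=\{0,\frac12\}$, together with
Theorem~\ref{thm:main}, gives a compact atomic probability space for which
$\Cap{\varepsilon}\in\Pi_2^G\setminus\Pi_1^G$ on $\Omega_\X^\alpha$. This is the
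assertion of \cite[Theorem~5.7]{Sor25}, where it is proved for $0<\varepsilon<1$.

\section{Conclusion And Outlook}

Every entry of the table comes from the sets \eqref{eq:tower}, and each limit has
one job. The limit in $m$ removes tests that were accepted on insufficient data,
and it is unnecessary when a modulus is known. The limit in $n$ exhausts the list
of tests. The limit in $k$ passes from a strict inequality to a non-strict one, and
for isometries it is unnecessary when $\varepsilon>0$.

As in \cite{Sor25}, the towers are of general type and may use the fixed measure
$\omega$ freely. Enumerating tests serves the classification and is not proposed as
an efficient numerical method. We do not address the question
\cite[Problem~5.9]{Sor25} of whether the $\Pi_3^G$ bound for $\sap$ on
$\Omega_\X^m$ can be lowered to $\Pi_2^G$.

\end{document}
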